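# The Computational Price of Early Stopping for Optimal $Q$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping rule saves samples on an easy reinforcement learning problem only if it can recognize that the problem is easy. We ask what it costs to do so in polynomial time, when the goal is to estimate the optimal $Q$-function of a tabular MDP with effective horizon $H=(1-\gamma)^{-1}$. The known rule relies on a conservative variance bound that can waste a factor $H^2$ in samples. We show that at a fixed confidence level this loss is forced by computation. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time rule wastes a factor $H^{2-\eta}$, for any $\eta>0$, on a family of two-action MDPs where one inefficient rule is optimal up to logarithms. At very high confidence the answer changes. We give a polynomial-time rule that wastes a factor $O(H)$ and an inefficient one that wastes $O(1)$, and we prove that achieving $o(H)$ is $\mathsf{W}[1]$-hard. The second result rests on a tight approximation threshold, linear in $H$, for the local minimax variance of a fully known MDP.

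## 1 Introduction

Worst-case sample sizes in reinforcement learning are often far larger than a given problem needs. To profit from this, a user needs a stopping rule: a test, run on the data, which certifies that the current estimate is already accurate. Khamaru, Xia, Wainwright and Jordan [1] built such rules for tabular Markov decision processes (MDPs). For policy evaluation, they estimate the local minimax variance from data. For the optimal $Q$-function, the corresponding variance $\nu^2$ is a maximum over all optimal policies. Lacking an estimate of this maximum, they use an upper bound that can exceed it by a factor $H^2$.

One might expect computation to play no part in this loss. A tabular MDP can be solved by linear programming, and solving the empirical MDP is minimax optimal [4, 5]. But a stopping rule must do more than solve one MDP. It must make sure that no MDP compatible with the data has a very different optimal value. This leads to our question: *how many extra samples does it cost to decide in polynomial time when to stop?*

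### 1.1 Related work

The local minimax variance was identified in [3] for policy evaluation and in [2] for optimal $Q$-functions. The lower bound of [2] allows many optimal policies, but its matching upper bound requires uniqueness or a Lipschitz condition. The closest work to ours is Section 4 of [1], which introduces the conservative bound and asks, in its discussion, whether the resulting guarantee can be improved. See [6] for more recent work on inference for optimal values. We know of no earlier computational lower bound for this estimation problem, and of no polynomial-time approximation of $\nu^2$ better than the factor $H^2$ of [1].

Computational questions have been raised for other instance-dependent quantities. Boone and Maillard [7] show that the optimal regret constant is hard to evaluate over discrete model classes. Al-Marjani, Tirinzoni and Kaufmann [8] ask whether their lower bound for policy identification can be matched in polynomial time. Gaps between statistical and computational limits are familiar in high-dimensional statistics [9]. Maximizing a Euclidean norm over a polytope is NP-hard, even to within a constant factor [10, 11], but those results concern general polytopes and have no counterpart of the horizon.

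We borrow several ideas. Our sampling scheme has two stages, as in Stein [12]. We use the mixture method for sparse alternatives [13] and the construction of confidence sets from estimated squared norms [14]. One reduction uses the label cover theorem and the collision value of Dinur and Steurer [15], together with universal hashing [16]. The other is modeled on algebraic interactive proofs [17] and interactive PCPs [18]. Fingerprinting was used for parameterized inapproximability in [19].

### 1.2 Contributions

Theorem 1 determines how well $\nu^2$ can be approximated when the MDP is known. For every $\eta>0$, the ratio $\eta H+O_\eta(1)$ is achievable in polynomial time, and any ratio $o(H)$ is $\mathsf W[1]$-hard.

We then compare stopping rules with the best valid rule for the instance at hand. Let $D$ be the number of state-action pairs and $\delta$ the error probability. Theorems 2–4 give the following ratios of sample sizes, once the target accuracy is past an explicit burn-in. The last column holds under standard complexity assumptions.

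| Confidence | Unlimited time | Achievable in polynomial time | Not achievable in polynomial time |
|---|---|---|---|
| $\log\frac1\delta\le H$ | $O(\log^3D)$ on the hard family | $O\big(H^2\log D/\log\frac1\delta\big)$ | $H^{2-\eta}/\log\frac1\delta$ |
| $\log\frac1\delta\ge H^2\log D$ | $O(1)$ on every MDP | $O(H)$ | $o(H)$ |

Thus the conservative bound of [1] has the best exponent that an efficient rule can have at fixed confidence. At very high confidence it can be improved by one factor of $H$, and no further.

Section 2 sets up the problem. Section 3 treats the approximation of $\nu^2$, and Section 4 treats stopping rules. The proofs are in Section 5 and the appendices, and Section 6 lists what remains open.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_I$ for the indicator vector of a set $I$, and $\circ$ for the entrywise product. Inequalities between vectors are entrywise. The largest $\ell_1$-norm of a row of a matrix is denoted by $\|\cdot\|_{1,\infty}$. The letter $C$ denotes universal constants.

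## 2 Some background

### 2.1 Markov decision processes

An MDP $\mathcal M$ has finite state and action spaces $\mathcal X$ and $\mathcal U$, and a discount factor $\gamma$. Put $\mathcal Z=\mathcal X\times\mathcal U$, and assume $D=|\mathcal Z|\ge2$ and $H=(1-\gamma)^{-1}\ge2$. Each pair $z\in\mathcal Z$ has a next-state law $P(\cdot\mid z)$, and a reward law on $[-1,1]$ with mean $r(z)$. Let $B$ be the largest support size of a next-state law.

A *generative sample* consists of a reward $R(z)$ and a next state $X(z)$ for every $z$, all independent. We write $Q^\star$ for the optimal $Q$-function and $V^\star(x)=\max_uQ^\star(x,u)$.

For a deterministic policy $\pi$, let $P^\pi$ be the induced kernel on $\mathcal Z$, and let $G_P^\pi=(I-\gamma P^\pi)^{-1}$. This matrix is nonnegative, its rows sum to $H$, and its diagonal entries are at least one.

A set $A\subseteq\mathcal Z$ is *admissible* if it contains a pair at every state. Let $\Pi(A)$ be the set of deterministic policies that use only pairs in $A$. For $w\in\mathbb R^{\mathcal Z}$, define
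$$
Q(P,A,w)=\max_{\pi\in\Pi(A)}G^\pi_Pw\quad\text{(entrywise)},\qquad \|w\|_{P,A}=\max_{\pi\in\Pi(A)}\|G_P^\pi w\|_\infty .
$$
The vector $Q(P,A,w)$ is the unique solution of the Bellman equation with reward $w$ in which the maximum is restricted to $A$. It can be computed by linear programming [20]. In particular, $Q^\star=Q(P,\mathcal Z,r)$.

### 2.2 The instance-dependent functional

For $s\ge0$, put
$$
\nu(P,A,s)=\max_{\pi\in\Pi(A)}\max_z\Big(\sum_yG_P^\pi(z,y)^2s(y)^2\Big)^{1/2}=\max_{\|w\|_2\le1}\|s\circ w\|_{P,A}.\tag{1}
$$
Let $A^\star$ be the set of optimal pairs. Let $\Delta$ be the smallest gap $V^\star(x)-Q^\star(x,u)$ outside $A^\star$, with $\Delta=\infty$ if all pairs are optimal. Finally, let
$$
\sigma(z)^2=\operatorname{Var}\big(R(z)+\gamma V^\star(X(z))\big),\qquad \sigma_\star=\|\sigma\|_\infty,\qquad \nu=\nu(P,A^\star,\sigma).
$$
The quantity $\nu$ is the local complexity of [1, 2]. It satisfies $\sigma_\star\le\nu\le H\sigma_\star$, and the right-hand side is the conservative bound of [1].

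### 2.3 Stopping rules

A rule $\mathcal R$ receives $\mathcal X,\mathcal U,\gamma$, an accuracy $\epsilon\in(0,1]$ and a tolerance $\delta\in(0,1/20]$. It reads samples until a possibly randomized stopping time $\tau$, and returns $\widehat Q$. It is *honest* if
$$
\mathbb P_{\mathcal M}\big(\tau<\infty,\ \|\widehat Q-Q^\star\|_\infty>\epsilon\big)\le\delta\qquad\text{for all }\mathcal M,\epsilon,\delta .
$$
It is *efficient* if it processes the first $n$ samples in time polynomial in $H$, $1/\epsilon$, and the bit length of these samples and of its inputs.

Let $N_{\mathcal R}=N_{\mathcal R}(\mathcal M,\epsilon,\delta)$ be the smallest $n$ with $\mathbb P_{\mathcal M}(\tau\le n)\ge1/2$. The benchmark $N^\star$ is the minimum of $N_{\mathcal R}$ over all honest rules. To exclude burn-in effects, we compare the two on *regular* pairs $(\mathcal M,\epsilon)$, meaning that
$$
\epsilon<\min\Big\{\frac{\Delta^2}4,\ \frac{\nu^2}{20B^2H^4}\Big\}.
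$$

Our lower bounds assume either $\mathsf{NP}\not\subseteq\mathsf{BPP}$ or the following randomized form of $\mathsf{FPT}\ne\mathsf W[1]$. The latter follows from the randomized exponential time hypothesis [21, 22].

**Hypothesis W.** There is no computable $f$ for which a bounded-error randomized algorithm decides, in time $f(k)K^{O(1)}$, whether a graph on $K$ vertices has a $k$-clique.

## 3 Approximating the instance-dependent functional

We begin with the problem in which no sampling is involved. A *$\rho$-approximation* is an algorithm that takes $(P,A,s,\gamma)$ and returns a number $v$ with
$$\nu(P,A,s)^2\le v\le\rho\,\nu(P,A,s)^2 .$$
The conservative bound is an $H^2$-approximation. Enumerating all policies gives a $1$-approximation in exponential time.

**Theorem 1.**

(a) *For every integer $k\ge1$ there is a $(1+\log k+H/\sqrt k)$-approximation that solves at most $D^k$ linear programs of polynomial size.*

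(b) *Let $\rho:\mathbb N\to\mathbb N$ be computable, with $\rho(H)=o(H)$. Under Hypothesis W there is no polynomial-time $\rho(H)$-approximation. This holds even for the inputs $(P,A^\star,\sigma)$ of MDPs with $Q^\star=0$ and rewards in $\{-1,0,1\}$.*

The proof is in Section 5.2.

The difficulty comes from ties. If $A$ has one action per state, then $\nu(P,A,s)$ is given by one matrix inversion. In general it is the radius of a set of occupancy measures in a weighted Euclidean norm. Dynamic programming maximizes linear functions over this set, and part (b) limits what can be done for the norm.

## 4 Early stopping for optimal $Q$-functions

We first convert approximations into stopping rules, and then show that the resulting guarantees are sharp.

### 4.1 A two-stage procedure

Put $\ell=\log(D/\delta)$ and $n_0=\lceil c_0H^4\ell/\epsilon\rceil$, where $c_0$ is a large universal constant.

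**Algorithm 1.** The inputs are $\epsilon$, $\delta$ and a $\rho$-approximation with $\rho\le H^2$.

1. *Pilot.* For $b=1,2,\dots$, extend the data to $b^2n_0$ samples. Halt at the first $b$ for which no pair has produced more than $b$ distinct next states. Let $(\bar P,\bar r)$ be the empirical model, $\bar Q=Q(\bar P,\mathcal Z,\bar r)$, and $\bar V(x)=\max_u\bar Q(x,u)$.
2. *Variance bound.* Let $\bar\sigma(z)$ be the sample standard deviation of $R(z)+\gamma\bar V(X(z))$ in the pilot. Set
$$A=\{(x,u):\bar Q(x,u)\ge\bar V(x)-\sqrt\epsilon\},\qquad s=\bar\sigma+2\sqrt\epsilon .$$
Let $v$ be the output of the approximation on $(\bar P,A,s)$.
3. *Estimation.* Draw
$$n=b^2n_0+\Big\lceil \frac{c_0}{\epsilon^2}\Big(v\log\tfrac1\delta+H^2\|s\|_\infty^2\log D\Big)\Big\rceil$$
fresh samples, with empirical model $(\widehat P,\widehat r)$. Return $\widehat Q=Q(\widehat P,A,\widehat r)$.

This rule is efficient whenever the approximation runs in polynomial time. Rounding the square roots and logarithms affects only constants.

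**Theorem 2.** *Algorithm 1 is honest. If $\epsilon<\Delta^2/4$, then with probability at least $1-\delta$,*
$$
\tau\le C\,\frac{\rho\,\nu^2\log(1/\delta)+H^2\sigma_\star^2\log D}{\epsilon^2}+C\,\frac{B^2H^4\ell}{\epsilon}.\tag{2}
$$

Section 5.3 contains the proof. On regular pairs, the bound (2) gives
$$
N_{\mathcal R}\le C\big(\rho\log\tfrac1\delta+H^2\log D\big)\,\nu^2/\epsilon^2.\tag{3}
$$
We compare this with a sequential version of the lower bound in [2], proved in Appendix B.

**Proposition 1.** *If $(\mathcal M,\epsilon)$ is regular, then every honest rule has $\mathbb P_{\mathcal M}(\tau\le n)\le1/3$ for all $n\le\nu^2\log(1/\delta)/(500\epsilon^2)$.*

**Corollary 1.** *On every regular pair, Algorithm 1 satisfies*
$$
\frac{N_{\mathcal R}}{N^\star}\le C\Big(\rho+\frac{H^2\log D}{\log(1/\delta)}\Big).
$$
*One may take $\rho=1+H$ for an efficient rule, and $\rho=1$ with unlimited computation.*

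### 4.2 Moderate confidence

The second term in Corollary 1 looks crude. The next result shows that no efficient rule can improve its exponent.

**Theorem 3.** *There is an honest rule $\mathcal R_0$ with the following property. For every $\eta\in(0,1)$ there is a family $\mathcal F$ of regular pairs, each with $|\mathcal U|=2$, $B\le2$, $Q^\star=0$, $\log D\le H^\eta$ and $\epsilon=H^{-5}$, such that:*

(a) *On every member of $\mathcal F$, and for every $\delta$, we have $N_{\mathcal R_0}\le C(\log D)^3N^\star$.*

(b) *Let $\delta=\delta(H)$ be rational and computable in time polynomial in $H$, for example constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every efficient honest rule $\mathcal R$ satisfies*
$$
N_{\mathcal R}\ \ge\ \frac{H^{2-\eta}}{\log(1/\delta)}\,N^\star
$$
*on members of $\mathcal F$ with arbitrarily large $H$.*

We prove this in Section 5.4, and make three comments here.

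First, the benchmark $N^\star$ allows a different rule for each instance, so part (b) alone might reflect a failure of adaptation. Part (a) excludes this, since one rule is nearly optimal on the whole family. The gap is therefore computational.

Second, the estimate $\widehat Q=0$ is exact on $\mathcal F$, so the entire cost lies in certifying it. The proof also applies to rules that receive the true MDP as a hint, provided that they stay honest when the hint is wrong.

Third, the proof applies to confidence regions at a fixed sample size and level, by treating a radius of at most $\epsilon$ as a decision to stop. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every valid polynomial-time region has median radius at least of order $H\sigma_\star/(\sqrt n\log D)$ on some MDPs with $\nu\le3\sigma_\star$, at a sample size $n$ polynomial in $H$. Up to logarithms, this is the leading term of the radius in [1, Theorem 2].

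### 4.3 High confidence

When $\log(1/\delta)\ge H^2\log D$, Corollary 1 with $\rho=1$ gives a rule that is optimal up to a constant on every regular pair. The efficient version loses a factor $O(H)$, and this cannot be improved.

**Theorem 4.** *Let $\rho:\mathbb N\to\mathbb N$ be computable, with $\rho(H)=o(H)$. Under Hypothesis W, no efficient honest rule satisfies $N_{\mathcal R}\le\rho(H)N^\star$ on all regular pairs with integer $H\ge4$ and $\delta=D^{-H^2}$.*

Section 5.5 gives the proof.

## 5 Proofs

We start with two lemmas that are used throughout, and then prove the four theorems in order.

### 5.1 Two preliminary lemmas

**Lemma 1.** *Let $A$ be admissible, and let $P,P'$ be kernels.*

(a) $\|Q(P,A,w)-Q(P,A,w')\|_\infty\le\|w-w'\|_{P,A}\le H\|w-w'\|_\infty$.

(b) *If $\|P-P'\|_{1,\infty}\le1/H$, then $\|w\|_{P',A}\le2\|w\|_{P,A}$ and $\nu(P',A,s)\le2\nu(P,A,s)$.*

(c) *If $A\supseteq A^\star$, then $\|Q(P',A,r')-Q^\star\|_\infty\le\|r'+\gamma P'V^\star-Q^\star\|_{P',A}$ for every $r'$.*

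*Proof.* Part (a) follows from the definitions. For part (b), write
$$G^\pi_{P'}=\big(I+\gamma G^\pi_{P'}(P'^\pi-P^\pi)\big)G^\pi_P .$$
The first factor has $\|\cdot\|_{1,\infty}$-norm at most 2. The claim about $\nu$ then follows from (1).

For part (c), the maximum of $Q^\star(x,\cdot)$ over $A$ equals $V^\star(x)$. Hence $Q^\star=Q(P',A,Q^\star-\gamma P'V^\star)$, and part (a) applies. ∎

All our hard instances have one form. An MDP is *cyclic with $L$ layers* if $H\ge2L$ and the following conditions hold.

- The states are divided into layers $1,\dots,L$, and layer 1 consists of a single root.
- Transitions lead from layer $j<L$ to layer $j+1$, and from layer $L$ to the root.
- On a nonempty set $\mathcal Y$ of *marked* pairs in layer $L$, the reward is uniform on $\{-1,1\}$. All other rewards are zero.

Such an MDP has $Q^\star=0$, $A^\star=\mathcal Z$, $\Delta=\infty$, $\sigma=\mathbf 1_{\mathcal Y}$ and $\nu\ge1$.

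We describe one pass through the layers as a game between a controller and chance. A marked state is a state of layer $L$ whose first action, and no other, is marked. A state with fewer options than $|\mathcal U|$ repeats one of them.

Let $\mu^\pi(y)$ be the probability that one pass from the root under $\pi$ ends at the marked pair $y$. Define the collision value $\kappa=\max_\pi\|\mu^\pi\|_2^2$.

**Lemma 2.** *In a cyclic MDP, every $w$ supported on $\mathcal Y$ satisfies*
$$\|w\|_{P,\mathcal Z}\le\|w\|_\infty+\frac HL\sqrt\kappa\,\|w\|_2 .$$
*Moreover, $\frac H{2L}\sqrt\kappa\le\nu\le1+\frac HL\sqrt\kappa$.*

*Proof.* Let $z$ be in layer $j$. Separate the first visit to layer $L$ from the later ones. The restriction of $G^\pi_P(z,\cdot)$ to $\mathcal Y$ is then
$$
\gamma^{L-j}\Big(\mu_z^\pi+\frac{\gamma^L}{1-\gamma^L}\,\mu^\pi\Big),
$$
where $\mu^\pi_z\ge0$ has total mass at most one. We have $L\gamma^L/H\le1-\gamma^L\le L/H\le1/2$, so the coefficient $\gamma^L/(1-\gamma^L)$ lies in $[H/(2L),H/L]$. This proves the first claim, and the upper bound on $\nu$ follows from (1). Taking $j=L$ gives the lower bound. ∎

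### 5.2 Proof of Theorem 1

#### 5.2.1 Proof of part (a)

Define
$$
\phi=\max_{I\subseteq\mathcal Z,\ 1\le|I|\le k}\ \frac{\|s\circ\mathbf 1_I\|_{P,A}^2}{|I|}.
$$
Since $s\circ\mathbf 1_I\ge0$, the norm in the numerator equals $\|Q(P,A,s\circ\mathbf 1_I)\|_\infty$. Each term therefore costs one linear program. By (1), we have $\phi\le\nu(P,A,s)^2$. Singletons show that $\phi\ge\|s\|^2_\infty$.

Fix $\pi\in\Pi(A)$ and $z$, and sort the numbers $G^\pi_P(z,y)s(y)$ as $a_1\ge a_2\ge\cdots$. Their sum is at most $H\|s\|_\infty\le H\sqrt\phi$. For $j\le k$ we have $ja_j\le a_1+\dots+a_j\le\sqrt{j\phi}$. Hence
$$
\sum_ja_j^2\le\sum_{j\le k}\frac\phi j+\sqrt{\frac\phi k}\sum_{j>k}a_j\le\Big(1+\log k+\frac H{\sqrt k}\Big)\phi .
$$
The algorithm returns the right-hand side.

#### 5.2.2 Proof of part (b)

The main step is the following reduction.

**Lemma 3.** *Given a graph on $K$ vertices and integers $m\ge k\ge2$, one can construct a cyclic MDP with $L=k(k-1)+3$ layers and $H=mL$, in time $f(k,m)K^{O(1)}$ with $f$ computable. It has $\nu^2\ge m/4$ if the graph contains a $k$-clique, and $\nu^2\le4k$ otherwise.*

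Given $k$, search for an $m\ge k$ with $\rho(mL)<m/(16k)$. Such an $m$ exists because $\rho(H)=o(H)$, and it depends only on $k$. A $\rho(H)$-approximation then returns $v\ge m/4$ exactly when there is a $k$-clique. This contradicts Hypothesis W.

#### 5.2.3 Proof of Lemma 3

**Construction.** Assume that the graph has at least one edge. Choose a prime $q$ between $m^{k+1}\lceil\log_2K\rceil$ and twice this number, and regard $[m]$ as a subset of $\mathbb F_q$. Let $\lambda=\lceil\log_qK\rceil$, and let $\Lambda$ be the set of polynomials over $\mathbb F_q$ of degree less than $\lambda$. Then $K\le|\Lambda|\le qK$. Identify the vertices with distinct elements of $\Lambda$.

The game has one round for each pair $e=(j,j')$ with $1\le j<j'\le k$.

1. The controller names an ordered pair $(a,a')$ of adjacent vertices. Chance then draws $t_e$ uniformly from $\mathbb F_q$.
2. The controller names a polynomial $g_e$ over $\mathbb F_q$ of degree less than $k$, subject to $g_e(j)=a(t_e)$ and $g_e(j')=a'(t_e)$.

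At the end of the round, the state keeps $(t_e,g_e)$ along with the records of earlier rounds, and it *forgets* $(a,a')$.

After the last round, chance draws $i$ uniformly from $[m]$. The controller then names an element $b\in\Lambda$. If
$$
b(t_e)=g_e(i)\qquad\text{for every } e,\tag{4}
$$
the game ends at a marked state that records only $(i,b)$. Otherwise it ends at an unmarked state.

Each round takes two transitions and the ending takes two more, so there are $L$ layers. A state stores at most two vertices or one element of $\Lambda$, plus $O(k^3)$ field elements. Hence $D\le K^4q^{O(k^3)}$. Since $\lceil\log_2K\rceil^x\le f_0(x)K$ for a computable $f_0$, the construction takes the stated time.

**Graphs with a clique.** Let $a_1,\dots,a_k$ be a clique. By interpolation there is a bivariate polynomial $F$, of degree less than $k$ in the first variable and less than $\lambda$ in the second, with $F(j,\cdot)=a_j$ for $j\in[k]$. Let the controller name $(a_j,a_{j'})$, then $g_e=F(\cdot,t_e)$, and finally $b=F(i,\cdot)$. Condition (4) always holds, so this policy is uniform on $m$ marked pairs. Thus $\kappa\ge1/m$, and Lemma 2 gives $\nu^2\ge m/4$.

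**Graphs without a clique.** Fix a policy $\pi$. For each $i$, let $b_i\in\Lambda$ maximize $\mu^\pi(i,\cdot)$. These elements are not random. Define the random set
$$
S=\{i\in[m]:\ b_i(t_e)=g_e(i)\text{ for every }e\}.
$$
We have $\sum_b\mu^\pi(i,b)\le1/m$, and $i$ is drawn independently of $S$. Therefore
$$
\|\mu^\pi\|_2^2\le\frac1m\sum_i\mu^\pi(i,b_i)\le\frac{\mathbb E|S|}{m^2}.\tag{5}
$$

Fix a set $I\subseteq[m]$ of size $k$. Let $F_I$ be the bivariate polynomial, with the same degree bounds as above, that satisfies $F_I(i,\cdot)=b_i$ for $i\in I$. As there is no $k$-clique, there is a pair $e=(j,j')$ for which $F_I(j,\cdot)$ and $F_I(j',\cdot)$ are not adjacent vertices. This pair depends on $I$ but not on the play.

In round $e$, the controller's choice $(a,a')$ must differ from $(F_I(j,\cdot),F_I(j',\cdot))$. The point $t_e$ is drawn after this choice, and two distinct elements of $\Lambda$ agree at fewer than $\lambda$ points. So with probability at least $1-\lambda/q$, every permitted $g_e$ differs from $F_I(\cdot,t_e)$ at $j$ or at $j'$.

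On the other hand, if $I\subseteq S$, then $g_e$ and $F_I(\cdot,t_e)$ agree at $k$ points, and so they are equal. Hence $\mathbb P(I\subseteq S)\le\lambda/q$. A union bound gives
$$\mathbb P(|S|\ge k)\le m^k\lambda/q\le1/m,$$
so that $\mathbb E|S|\le k$. By (5), $\kappa\le k/m^2$. Lemma 2 now yields $\nu^2\le(1+\sqrt k)^2\le4k$. ∎

### 5.3 Proof of Theorem 2

**The pilot.** The pilot halts at some $b\le B$. Call it *good* if the following statements hold for all $z$ and $x$.

- (P1) $|\bar P(x\mid z)-P(x\mid z)|\le1/(6bH)$.
- (P2) $|\bar r(z)+\gamma(\bar PV^\star)(z)-Q^\star(z)|\le\sqrt\epsilon/(2H)$.
- (P3) The sample standard deviation of $R(z)+\gamma V^\star(X(z))$ is within $\sqrt\epsilon/2$ of $\sigma(z)$.
- (P4) If every reward observed at $z$ is zero, then $|r(z)|\le\epsilon/(2H)$.

For a fixed $b$, we use Hoeffding's inequality for (P1) and (P2), and Lemma 5 for (P3). Here $|R(z)+\gamma V^\star(X(z))|\le H$. Statement (P4), which is needed only in Section 5.4, fails with probability at most $\exp(-n_0\epsilon/(2H))$, because $\mathbb P(R(z)\ne0)\ge|r(z)|$. A union bound over $b\le|\mathcal X|$, $z$ and $x$ shows that the pilot is good with probability at least $1-\delta/4$. From now on we condition on a good pilot.

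For probability vectors, $\|p-p'\|_1=2\sum_x(p(x)-p'(x))_+$. Each row of $\bar P$ has at most $b$ nonzero entries, so (P1) gives $\|\bar P-P\|_{1,\infty}\le1/(3H)$.

By (P2) and Lemma 1, $\|\bar Q-Q^\star\|_\infty\le\sqrt\epsilon/2$. It follows that $A\supseteq A^\star$, with equality when $\epsilon<\Delta^2/4$.

The sample standard deviation is a seminorm bounded by $\sqrt2$ times the supremum norm. So (P3) gives $\|\bar\sigma-\sigma\|_\infty\le2\sqrt\epsilon$, that is,
$$
\sigma\le s\le\sigma+4\sqrt\epsilon.\tag{6}
$$

**Honesty.** Since $n\ge b^2n_0$, statement (P1) also holds for $\widehat P$ with probability at least $1-\delta/4$. In that case $\|\bar P-\widehat P\|_{1,\infty}\le2/(3H)$, and so $\|\widehat P-P\|_{1,\infty}\le1/H$. Put $W=\widehat r+\gamma\widehat PV^\star-Q^\star$. Parts (c) and (b) of Lemma 1 give
$$
\|\widehat Q-Q^\star\|_\infty\le\|W\|_{\widehat P,A}\le2\|W\|_{P,A}.
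$$

The quantity $\|W\|_{P,A}$ is the largest absolute value of finitely many averages of $n$ i.i.d. centered variables, each bounded by $2H^2$. The coordinates of a sample are independent, so the variances of these variables are at most
$$\nu(P,A,\sigma)^2\le4\nu(\bar P,A,s)^2\le4v .$$
Also, $\mathbb E\|W\|_{P,A}\le H\,\mathbb E\|W\|_\infty$. Apply Lemma 6(a) to $\|W\|_\infty$ and Lemma 6(b) to $\|W\|_{P,A}$. With probability at least $1-\delta/4$,
$$
\|W\|_{P,A}\le C\Big(H\|s\|_\infty\sqrt{\frac{\log D}n}+\sqrt{\frac{v\log(1/\delta)}n}+\frac{H^2\ell}n\Big)\le\frac\epsilon2,
$$
provided that $c_0$ is large enough. The total failure probability is at most $3\delta/4$.

**Sample size.** If $A=A^\star$, then Lemma 1(b) and (6) give
$$v\le4\rho\,\nu(P,A^\star,s)^2\le4\rho(\nu+4H\sqrt\epsilon)^2,\qquad\|s\|_\infty\le\sigma_\star+4\sqrt\epsilon .$$
Substituting into $\tau=b^2n_0+n$ and using $\rho\le H^2$ proves (2). ∎

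### 5.4 Proof of Theorem 3

#### 5.4.1 The rule $\mathcal R_0$

For a set $\mathcal Y\subseteq\mathcal Z$, define
$$
\omega(P,\mathcal Y)=\max\big\{\|w\|_{P,\mathcal Z}:\ w\text{ is supported on }\mathcal Y,\ \|w\|_\infty\le1,\ \|w\|_2\le|\mathcal Y|^{1/4}\big\}.
$$
The rule $\mathcal R_0$ is Algorithm 1 with $\rho=1$, except that it may try to certify the estimate $0$ before Step 3.

Let $\bar{\mathcal Y}$ be the set of pairs with a nonzero reward in the pilot. Put
$$
d=|\bar{\mathcal Y}|,\qquad\beta=\frac{\epsilon}{12\,(1+\omega(\bar P,\bar{\mathcal Y}))},\qquad n'=\lceil c_0\ell/\beta^2\rceil .
$$
If $2n'\le n$, the rule draws two fresh batches of size $n'$ and forms their mean rewards $Y,Y'\in\mathbb R^{\bar{\mathcal Y}}$. It stops and returns $0$ if
$$
\|Y\|_\infty\le\beta\qquad\text{and}\qquad\langle Y,Y'\rangle\le\sqrt d\,\beta^2.\tag{7}
$$
In all other cases it proceeds to Step 3.

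**Lemma 4.** *The rule $\mathcal R_0$ is honest, and it satisfies (2) with $\rho=1$. On a cyclic MDP it also satisfies*
$$N_{\mathcal R_0}\le C\ell\Big(\frac{\omega(P,\mathcal Y)^2}{\epsilon^2}+\frac{B^2H^4}\epsilon\Big).$$

*Proof.* Condition on a good pilot, and let $r_0=r\circ\mathbf 1_{\bar{\mathcal Y}}$. By Hoeffding's inequality, with probability at least $1-\delta/4$,
$$
\|Y-r_0\|_\infty\le\beta,\qquad|\langle r_0,Y-r_0\rangle|\le\beta\|r_0\|_2,\qquad|\langle Y,Y'-r_0\rangle|\le\beta\|Y\|_2 .
$$
For the last bound we condition on $Y$. Since $\|Y\|_2\le\|r_0\|_2+\sqrt d\,\beta$, these bounds imply
$$
\big|\langle Y,Y'\rangle-\|r_0\|_2^2\big|\le2\beta\|r_0\|_2+\sqrt d\,\beta^2.\tag{8}
$$

Suppose that (7) holds. Then $\|r_0\|_\infty\le2\beta$, and $\|r_0\|_2^2\le2\beta\|r_0\|_2+2\sqrt d\,\beta^2$. The second inequality gives $\|r_0\|_2\le3\beta d^{1/4}$. By Lemma 1 and (P4),
$$
\|Q^\star\|_\infty\le2\|r_0\|_{\bar P,\mathcal Z}+H\|r-r_0\|_\infty\le6\beta\,\omega(\bar P,\bar{\mathcal Y})+\frac\epsilon2\le\epsilon .
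$$
Together with the failure probability $3\delta/4$ from Section 5.3, this proves honesty. The extra step at most doubles the sample size, so (2) persists.

On a cyclic MDP we have $\bar{\mathcal Y}=\mathcal Y$ and $r=0$. On the event above, (8) shows that the test (7) passes whenever it is run. If it is not run, then $n<2n'$. In both cases $\tau\le B^2n_0+2n'$. Finally, $\omega(\bar P,\mathcal Y)\le2\omega(P,\mathcal Y)$ by Lemma 1(b), and $\omega(P,\mathcal Y)\ge1$. ∎

#### 5.4.2 The family $\mathcal F$

A *label cover* instance consists of finite sets $\mathsf I$ and $\mathsf J$, an alphabet $\Lambda$, and a distribution on triples $(i,j,\psi)$. Here $i\in\mathsf I$, $j\in\mathsf J$, and $\psi$ is a partial map from $\Lambda$ to $\Lambda$. Its value is the maximum of $\mathbb P(\psi(a_i)=b_j)$ over all labelings $(a_i)$ and $(b_j)$. We use the following result.

**Fact** ([15, Corollary 1.4]). *For every constant $c>0$, given an instance of size $K$ with $|\Lambda|\le K$, it is NP-hard to distinguish value $1$ from value at most $(\log K)^{-c}$.*

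Fix an integer $\alpha>3/\eta$, and take $c=4\alpha+1$. We consider only instances in these two classes, with $K$ sufficiently large in terms of $\eta$. Put $H=\lceil\log K\rceil^\alpha$, and let $q\in[H^4,2H^4]$ be prime. The value is then either $1$ or at most $1/q$.

Let $p_j$ be the marginal probability of $j$. We may assume that $p_j\le2/|\mathsf J|$. To arrange this, split each $j$ into $\lceil|\mathsf J|p_j\rceil$ equally likely copies. This at most doubles $|\mathsf J|$. It does not change the value, since for given $(a_i)$ the same label is best for all copies.

Embed $\Lambda$ in $\mathbb F_q^\lambda$ with $q^\lambda\le q|\Lambda|$, and put $m=|\mathsf J|q^\lambda$. The game is as follows.

1. Chance draws $i$.
2. The controller names $a\in\Lambda$.
3. Chance draws $(j,\psi)$ from its law given $i$, and an independent uniform $h\in\mathbb F_q^\lambda$. If $\psi(a)$ is undefined, the game proceeds to an unmarked final state. Otherwise the state becomes $(j,h,\xi)$ with $\xi=\langle h,\psi(a)\rangle$, and everything else is forgotten.
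4. The controller names $t\in[m]$, and the game ends at the marked state $(j,h,\xi,t)$.

We include all $m^2q$ marked states, whether or not they are reachable.

Each move is implemented by a binary tree, and the trees within each step are padded to a common depth. In a controller's tree, the two actions select the two children. In a chance tree, both actions have the same two-point law. Adding unreachable states if necessary, we obtain a cyclic MDP with
$$|\mathcal U|=2,\qquad B\le2,\qquad K\le D\le K^C,\qquad L\le C\log K .$$
It can be built in polynomial time. Set $\epsilon=H^{-5}$. For large $K$, the pair $(\mathcal M,\epsilon)$ is regular and $\log D\le H^\eta$. These pairs form $\mathcal F$.

#### 5.4.3 Small value permits early stopping

Suppose that the value is at most $1/q$, and fix a policy $\pi$. Its label $a$ depends only on $i$. Let $p(j,b)$ be the probability that $j$ is drawn and $\psi(a)=b$. Then $\sum_j\max_bp(j,b)\le1/q$.

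For $b\ne b'$ we have $\langle h,b\rangle=\langle h,b'\rangle$ with probability $1/q$. Therefore
$$
\begin{aligned}
\|\mu^\pi\|_2^2&\le\sum_{j,h,\xi}\Big(q^{-\lambda}\sum_{b:\langle h,b\rangle=\xi}p(j,b)\Big)^2
\le q^{-\lambda}\sum_j\Big(\sum_bp(j,b)^2+\frac{p_j^2}q\Big)\\
&\le\frac2m\sum_j\Big(\max_bp(j,b)+\frac{p_j}q\Big)\le\frac4{mq}.
\end{aligned}
$$
Since $|\mathcal Y|^{1/4}=m^{1/2}q^{1/4}$, Lemma 2 gives
$$\nu\le\omega(P,\mathcal Y)\le1+2Hq^{-1/4}\le3 .$$
By Lemma 4,
$$
N^\star\le N_{\mathcal R_0}\le C\log(D/\delta)/\epsilon^2.\tag{9}
$$

#### 5.4.4 Value one forbids early stopping

Suppose that the labelings $(a_i)$ and $(b_j)$ have value one. We claim that every honest rule satisfies
$$
\mathbb P_{\mathcal M}(\tau\le n_\star)\le\frac13,\qquad\text{where } n_\star=\Big\lfloor\frac{H^2}{90L^2\epsilon^2}\Big\rfloor.\tag{10}
$$

Put $\theta=3L\epsilon/H$. For $\mathbf t=(t_{j,h})\in[m]^m$, define $\mathcal M_{\mathbf t}$ by giving the $\pm1$ reward mean $\theta$ at each of the $m$ marked pairs $(j,h,\langle h,b_j\rangle,t_{j,h})$. The policy that names $a_i$ and then $t_{j,h}$ visits one of these pairs in every pass. So the optimal $Q$-function of $\mathcal M_{\mathbf t}$ has norm at least $\theta/(1-\gamma^L)\ge3\epsilon$.

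Draw $\mathbf t$ uniformly, and compare the resulting mixture law of $n_\star$ samples with the law under $\mathcal M$. Let $\mathbf t'$ be an independent copy of $\mathbf t$, and let $J$ be the number of coordinates on which they agree. Since $n_\star\theta^2\le1/10$, the $\chi^2$-divergence satisfies
$$
1+\chi^2=\mathbb E(1+\theta^2)^{n_\star J}=\Big(1+\frac{(1+\theta^2)^{n_\star}-1}m\Big)^m\le\exp(e^{1/10}-1)<\frac{10}9 .
$$
The total variation distance is thus at most $\frac12\sqrt{\chi^2}\le1/6$.

By honesty, the event $\{\tau\le n_\star,\ \|\widehat Q\|_\infty\le\epsilon\}$ has probability at most $\delta$ under every $\mathcal M_{\mathbf t}$. Its probability under $\mathcal M$ is therefore at most $\delta+1/6$. Honesty at $\mathcal M$ now gives $\mathbb P_{\mathcal M}(\tau\le n_\star)\le2\delta+1/6\le1/3$, which proves (10).

#### 5.4.5 Completing the proof

**Part (a).** For instances of small value, compare (9) with Proposition 1, using $\nu\ge1$. The ratio is at most $C\log D$.

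For instances of value one, the bound (2), Proposition 1 and (10) give
$$
N_{\mathcal R_0}\le C\,\frac{\nu^2\log\frac1\delta+H^2\log D}{\epsilon^2},\qquad N^\star\ge\frac1{\epsilon^2}\max\Big\{\frac{\nu^2\log\frac1\delta}{500},\ \frac{H^2}{90L^2}\Big\}.
$$
The ratio is at most $CL^2\log D\le C\log^3D$.

**Part (b).** Suppose that an efficient honest rule $\mathcal R$ violates the claimed inequality on all members of $\mathcal F$ with large $H$. On instances of small value, (9) then gives
$$
N_{\mathcal R}\le CH^{2-\eta}\log D/\epsilon^2\le n_\star
$$
for large $K$, because $H^\eta\ge(\log K)^{\alpha\eta}$ and $\alpha\eta>3$.

Thus $\mathcal R$ stops within $n_\star$ samples with probability at least $1/2$ when the value is small. By (10), it does so with probability at most $1/3$ when the value is one. Given a label cover instance, we can build $\mathcal M$, simulate $n_\star\le H^{12}$ samples with negligible rounding error, and run $\mathcal R$, all in polynomial time. A constant number of repetitions distinguishes the two cases. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

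### 5.5 Proof of Theorem 4

Suppose that such a rule $\mathcal R$ exists. Given a graph and an integer $k$, build the MDP of Lemma 3, with $m$ to be chosen. Take $\delta=D^{-H^2}$ and $\epsilon=1/(40D^2H^4)$. This pair is regular, since $\nu\ge1$ and $\Delta=\infty$. Put $T=\log(1/\delta)/\epsilon^2$, and let $n_\star$ be an integer between $mT/4000$ and $mT/2000$.

If the graph has a $k$-clique, then $\nu^2\ge m/4$. Proposition 1 gives $\mathbb P(\tau\le n_\star)\le1/3$.

If it has none, then $\nu^2\le4k$. The bound (3) with an exact computation of $\nu^2$ gives $N^\star\le C_1kT$ for a universal constant $C_1$. Choose $m\ge k$, depending only on $k$, such that $\rho(mL)\le m/(4000C_1k)$. Then $N_{\mathcal R}\le n_\star$, so $\mathbb P(\tau\le n_\star)\ge1/2$.

The numbers $n_\star$ and $1/\epsilon$, and the bit length of $\delta$, are polynomial in $D$ and $H$. Simulating $\mathcal R$ therefore decides the existence of a $k$-clique in randomized time $f(k)K^{O(1)}$. This contradicts Hypothesis W. ∎

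## 6 Discussion

Planning and minimax estimation in tabular MDPs take polynomial time, but recognizing that an estimate is accurate can be intractable. In terms of the horizon, the price of deciding efficiently has exponent two at fixed confidence and exponent one at very high confidence. The two exponents have different sources. At fixed confidence, a rule must exclude small rewards hidden at random among many tied actions. At very high confidence, the dominant alternatives are small in Euclidean norm, and the task reduces to approximating $\nu$.

Our bounds do not match in the range $H\ll\log(1/\delta)\ll H^2\log D$, and we leave that range open. We have also kept the sampling model of [1], in which all pairs are sampled equally often, and the price under adaptive allocation may differ. Finally, the hard instances have many optimal policies with intricate overlaps. It would be useful to find structural conditions, weaker than uniqueness of the optimal policy, under which optimal stopping is efficient.

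## Appendix A: Auxiliary lemmas

We record two published concentration results.

**Lemma 5** ([23, Theorem 10]). *Consider $n\ge2$ i.i.d. variables in $[-H,H]$ with standard deviation $\sigma$. With probability at least $1-2e^{-t}$, their sample standard deviation, normalized by $n-1$, is within $2H\sqrt{2t/(n-1)}$ of $\sigma$.*

**Lemma 6** (Bernstein's maximal inequality and Bousquet's inequality; see [24, Chapters 2 and 12]). *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. Let $\mathcal G$ be a finite class of functions with $\mathbb Eg(\zeta_1)=0$, $|g|\le M$ and $\mathbb Eg(\zeta_1)^2\le v$. Put $Z=\max_{g\in\mathcal G}|n^{-1}\sum_ig(\zeta_i)|$.*

(a) $\mathbb EZ\le\sqrt{2v\log(2|\mathcal G|)/n}+M\log(2|\mathcal G|)/n$.

(b) *With probability at least $1-e^{-t}$, we have $Z\le2\,\mathbb EZ+\sqrt{2vt/n}+2Mt/n$.*

## Appendix B: Proof of Proposition 1

We combine a local perturbation, as in [2], with the usual change of measure for stopping rules [25].

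Let $\pi\in\Pi(A^\star)$ and $z$ attain the maximum that defines $\nu$. Put $g=G^\pi_P(z,\cdot)$ and $t=5\epsilon/\nu^2$. Regularity gives $t\le1/(4H^3)$. Define $\mathcal M'$ by multiplying the reward law and the next-state law at each pair $y$ by the densities
$$
1+t\,g(y)\big(R-r(y)\big)\qquad\text{and}\qquad1+t\,g(y)\gamma\big(V^\star(X)-(PV^\star)(y)\big).
$$
Both densities are within $2tH^2\le1/(2H)$ of one. In particular, $\|P'-P\|_{1,\infty}\le1/H$.

For $|x|\le1/2$ we have $-\log(1+x)\le-x+x^2$. So the divergence between the laws of one sample satisfies
$$
\mathrm{KL}(\mathcal M\,\|\,\mathcal M')\le t^2\sum_yg(y)^2\sigma(y)^2=25\epsilon^2/\nu^2 .
$$

By construction, $r'+\gamma P'V^\star=Q^\star+w$, where $w(y)=t\,g(y)\sigma(y)^2\ge0$. The $Q$-function of $\pi$ in $\mathcal M'$ is therefore $Q^\star+G^\pi_{P'}w$. Lemma 1(b), applied to the single policy $\pi$, gives
$$
\|G^\pi_{P'}w\|_\infty\ge\tfrac12\|G^\pi_Pw\|_\infty\ge t\nu^2/2>2\epsilon .
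$$
As $G_{P'}^\pi w\ge0$, the optimal $Q$-function of $\mathcal M'$ exceeds $Q^\star$ by more than $2\epsilon$ in some coordinate.

Suppose that $\mathbb P_{\mathcal M}(\tau\le n)>1/3$. By honesty, the event $\{\tau\le n,\ \|\widehat Q-Q^\star\|_\infty\le\epsilon\}$ has probability more than $17/60$ under $\mathcal M$, and at most $\delta$ under $\mathcal M'$. The data-processing inequality and $\delta\le1/20$ give
$$
\frac{25n\epsilon^2}{\nu^2}\ge\frac{17}{60}\log\frac1\delta-\log2>\frac1{20}\log\frac1\delta .
$$
Hence $n>\nu^2\log(1/\delta)/(500\epsilon^2)$. ∎
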